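# The Sample Complexity of Stochastic Saddle Point Problems with a Fixed Number of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex-concave saddle point problems in which $n$ samples are divided into $B$ equal batches and the learner can access only the average loss of each batch. In convex minimization, one batch already gives the optimal rate $n^{-1/2}$. For the duality gap of nonsmooth games, the known methods that reach this rate split the data into a growing number of parts. We show that such splitting is necessary, and we find the exact exponent. For every fixed $B$, the optimal dimension-free duality gap is $\Theta(n^{-B/(2B+1)})$, so accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2-1/B})$ samples. The upper bound uses one proximal step per batch. The lower bound allows any finite number of adaptive value, subgradient and proximal queries. It holds for linear-span methods with exact answers, and for all randomized methods when answers may carry an arbitrarily small rounding error. In particular, a rate of $\tilde O(n^{-1/2})$ requires $\Omega(\sqrt{\log n})$ batches.

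## 1 Introduction

This paper asks how finely a data set must be split in order to solve a stochastic zero-sum game. A learner has samples from an unknown distribution, and each sample defines a convex-concave loss. The learner must return a pair of actions from which neither player gains much by deviating in the expected game.

Formally, let $f_s(x,y)$ be convex in $x\in X$ and concave in $y\in Y$, where $s$ is random, and let $F=\mathbb E f_s$. The quality of a pair is measured by its duality gap,
$$
\mathsf{Gap}(x,y)=\max_{y'\in Y}F(x,y')-\min_{x'\in X}F(x',y).
$$
The data consist of $n=Bm$ independent samples, divided into batches $S_1,\dots,S_B$ of size $m$. The learner interacts with the batch objectives $F_b=\frac1m\sum_{s\in S_b}f_s$. It may evaluate them, differentiate them, pool them and solve regularized versions of them, adaptively and repeatedly. It cannot look inside a batch. This model describes multi-stage methods that run a solver on each part of the data, as well as data held by $B$ parties who release only aggregates.

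When $Y$ is a single point, the restriction costs nothing statistically: regularized empirical risk minimization has the optimal error $O(n^{-1/2})$ with $B=1$ [5, 13]. For games, the rate $n^{-1/2}$ is attained by stochastic gradient descent ascent, which takes $B=n$ [10]. Bassily, Guzmán and Menart [3] attain it up to logarithms with about $\log n$ batches. These results leave open whether a constant number of batches can suffice, and what the best rate is for a given $B$.

### 1.1 Main Contributions

We first analyze an algorithm, Geometric-Prox, that takes one proximal step on each batch. Its expected gap is $O(B\,m^{-B/(2B+1)})$ for all Lipschitz convex-concave losses, in any dimension (Theorem 1).

Our main result is a lower bound with the same exponent for every $B$ (Theorem 2). The optimal rates with one, two and three batches are therefore $n^{-1/3}$, $n^{-2/5}$ and $n^{-3/7}$. Revisiting or pooling batches does not improve these exponents, however many queries are made.

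It follows that the number of batches needed for the rate $\tilde O(n^{-1/2})$ lies between $\Omega(\sqrt{\log n})$ and $O(\log n/\log\log n)$ (Corollary 1).

## 2 Literature Review

Stability is the standard route to dimension-free bounds in stochastic convex optimization [5, 13]. For saddle point problems it gives optimal rates for the *weak* gap, in which the deviating player cannot see the learner's realized output [9, 16]. For the gap studied here, often called the *strong* gap, Ozdaglar et al. [11] bound the generalization error for smooth losses by the square root of the stability parameter.

The closest upper bounds are those of Bassily, Guzmán and Menart [3, 4]. They adapt the recursive regularization of Allen-Zhu [1], double the regularization on each fresh batch, and obtain a gap of $O(\log^{3/2}(n)/\sqrt n)$. Related schemes appear in [6, 7], and proximal steps on mini-batches are studied in [14]. Our algorithm belongs to this family. The new point is that, for target accuracy $\varepsilon$, the regularization can grow by a factor of order $\varepsilon^2m$ per batch. One step of the proof is a saddle point analogue of Lei's stability bound for gradients of Moreau envelopes [8].

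The closest lower bound is due to Amir, Carmon, Koren and Livni [2]. They show that full-batch methods for convex minimization need $\Omega(\varepsilon^{-4})$ iterations. That obstruction disappears with enough iterations, whereas ours does not. We use their idea of gradients in which a useful direction is tied to a sampling artifact. As in [2, 15], a random embedding extends the bound beyond linear-span methods.

## 3 Preliminaries

All norms are Euclidean. The sets $X,Y$ are known compact convex subsets of the unit ball of $\mathbb R^d$ that contain the origin. We write $Z=X\times Y$ and $z=(x,y)$. Each $f_s$ is convex-concave and $1$-Lipschitz on $\mathbb R^d\times\mathbb R^d$. Hence $\mathsf{Gap}$ is nonnegative and $\sqrt2$-Lipschitz on $Z$.

For a function $G$, let
$$\beta_G(z,z')=G(x,y')-G(x',y).$$
Then $\beta_G$ is antisymmetric and $\mathsf{Gap}(z)=\max_{z'\in Z}\beta_F(z,z')$.

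For convex-concave $G$ and $\lambda>0$, let $\mathrm{prox}_{G,\lambda}(z)$ be the unique saddle point over $Z$ of
$$G(x',y')+\tfrac\lambda2\|x'-x\|^2-\tfrac\lambda2\|y'-y\|^2 .$$
By the optimality conditions of the two players, $p\in Z$ equals $\mathrm{prox}_{G,\lambda}(z)$ if and only if
$$
\beta_G(p,z')\le\lambda\langle z-p,\;p-z'\rangle\qquad\text{for all }z'\in Z.\tag{1}
$$

**Queries.** A query consists of a convex combination $G$ of $F_1,\dots,F_B$, specified by its weights, a point $z\in Z$ and a number $\lambda>0$. The *exact answer* contains:

- the value $G(z)$;
- the least-norm subgradient in $x$ and the least-norm supergradient in $y$ of $G$ at $z$;
- the point $\mathrm{prox}_{G,\lambda}(z)$.

An answer is *$\delta$-accurate* if it is the exact answer at some $z'\in Z$ with $\|z'-z\|\le\delta$, except that the proximal point may be moved within $Z$ by at most $\delta$. The rounding may be chosen adversarially.

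**Methods.** A method chooses its queries and its output in $Z$ from earlier answers and its own randomness. It is a *linear-span method* if the $x$-part of every query and of the output is a linear combination of the $x$-parts of vectors returned earlier, and likewise for $y$. The coefficients may be chosen in any way.

Throughout the paper we set
$$
k=m^{1/(2B+1)},\qquad \sigma=1/k,\qquad \epsilon=\sigma^B=\sqrt{k/m}=m^{-B/(2B+1)} .
$$

## 4 An Algorithm with One Query per Batch

> **Algorithm 1: Geometric-Prox**
>
> Set $z_0=0$.
>
> For $b=1,\dots,B$: set $\lambda_b=k^{b-1-B}$ and $z_b\leftarrow\mathrm{prox}_{F_b,\lambda_b}(z_{b-1})$.
>
> Output $z_B$.

**Theorem 1.** *For any $\delta\ge0$, Geometric-Prox with $\delta$-accurate answers satisfies*
$$\mathbb E\,\mathsf{Gap}(z_B)\le 40B\,m^{-B/(2B+1)}+3B\delta .$$

The proof tracks the population residual $R_\lambda(z)=\lambda\|z-\mathrm{prox}_{F,\lambda}(z)\|$. We show that each batch lets us multiply $\lambda$ by $k$ while increasing the residual by only $O(\epsilon)$.

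Let $S$ be one batch and $F_S$ its objective. A map $z(S)$ is *$\Delta$-stable* if replacing one sample moves it by at most $\Delta$. The next two lemmas are known. The first is the stability of strongly convex-concave saddle points; see Rivera Cardoso, Wang and Xu [12, Lemma 2] and Zhang et al. [16, Lemma 1]. The second is the argument of [5].

**Lemma 1.** *The map $\mathrm{prox}_{G,\lambda}$ is $1$-Lipschitz. For fixed $z$, the map $S\mapsto\mathrm{prox}_{F_S,\lambda}(z)$ is $\frac2{\lambda m}$-stable.*

*Proof.* Let $p=\mathrm{prox}_{G,\lambda}(z)$ and $p'=\mathrm{prox}_{G',\lambda}(z')$. Adding the two instances of (1) gives
$$\lambda\|p-p'\|^2\le\lambda\langle z-z',p-p'\rangle+\beta_{G'-G}(p,p').$$
Taking $G=G'$ proves the first claim. If $G$ and $G'$ differ in one sample, the last term is at most $\frac2m\|p-p'\|$, which proves the second. ∎

**Lemma 2.** *If $z(S)$ and $z'(S)$ are $\Delta$-stable, then $\mathbb E[\beta_F(z,z')-\beta_{F_S}(z,z')]\le2\sqrt2\,\Delta$.*

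*Proof.* Let $S^i$ be $S$ with its $i$-th sample $s_i$ replaced by an independent copy. Then
$$\mathbb E\beta_F(z(S),z'(S))=\mathbb E\beta_{f_{s_i}}(z(S^i),z'(S^i)).$$
The function $\beta_{f_{s_i}}$ is $\sqrt2$-Lipschitz in each argument. Replace $S^i$ by $S$ and average over $i$. ∎

**Lemma 3.** *Fix $z^0\in Z$ and let $z=\mathrm{prox}_{F_S,\lambda}(z^0)$. Then $\big(\mathbb E R_{k\lambda}(z)^2\big)^{1/2}\le R_\lambda(z^0)+6\epsilon$.*

*Proof.* Put $g=\lambda(z^0-z)$. For $c\in\{z^0,z\}$ and $\mu>0$, let $p=\mathrm{prox}_{F,\mu}(c)$ and $a=\mu(c-p)$. By (1),
$$\beta_F(z,p)\ge\langle a,z-p\rangle,\qquad \beta_{F_S}(z,p)\le\langle g,z-p\rangle .$$
Both $z$ and $p$ are $\frac2{\lambda m}$-stable by Lemma 1, so Lemma 2 gives
$$\mathbb E\langle a-g,z-p\rangle\le \frac6{\lambda m}.\tag{2}$$

First take $c=z^0$ and $\mu=\lambda$. Then $a-g=\lambda(z-p)$, so (2) yields $\mathbb E\|a-g\|^2\le6/m$. Hence $(\mathbb E\|g\|^2)^{1/2}\le R_\lambda(z^0)+\sqrt{6/m}$.

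Next take $c=z$ and $\mu=k\lambda$. Now (2) reads $\mathbb E\langle a-g,a\rangle\le6k/m$. Since $2\langle a-g,a\rangle\ge\|a\|^2-\|g\|^2$, we obtain $\mathbb ER_{k\lambda}(z)^2\le\mathbb E\|g\|^2+12\epsilon^2$.

The claim follows from $1/m\le\epsilon^2$ and $\sqrt6+\sqrt{12}\le6$. ∎

*Proof of Theorem 1.* Suppose first that the answers are exact. We have $\lambda_1=\epsilon$, $k\lambda_B=1$ and $R_{\lambda_1}(0)\le3\epsilon$. Batch $S_b$ is independent of $z_{b-1}$, so Lemma 3 and Minkowski's inequality give
$$\mathbb ER_1(z_B)\le(3+6B)\epsilon\le9B\epsilon.$$
Let $p=\mathrm{prox}_{F,1}(z_B)$. The diameter of $Z$ is at most $2\sqrt2$, so (1) gives $\mathsf{Gap}(p)\le2\sqrt2R_1(z_B)$. Therefore $\mathsf{Gap}(z_B)\le3\sqrt2R_1(z_B)$, whose expectation is at most $40B\epsilon$.

With $\delta$-accurate answers, Lemma 1 shows that the output is within $2B\delta$ of the exact output. This adds at most $3B\delta$ to the gap. ∎

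## 5 A Matching Lower Bound

**Theorem 2.** *Let $m\ge(10^4B^42^B)^{2B+1}$, and consider a possibly randomized method that makes at most $Q<\infty$ queries. Suppose that either*

1. *it is a linear-span method and receives exact answers, or*
2. *it is an arbitrary method and receives $\delta$-accurate answers, for some $\delta>0$.*

*Then there are a dimension $d$, an instance in which $X$ and $Y$ are unit balls, and in case 2 a choice of answers, such that the output $\hat z$ satisfies*
$$\mathbb E\,\mathsf{Gap}(\hat z)\ge\frac{m^{-B/(2B+1)}}{20000\,B^4\,4^B}.$$

**Corollary 1.** *Let $0<\delta\le n^{-1/2}$ and $B\le Q<\infty$. For fixed $B$, the minimax expected gap over all dimensions is $\Theta(n^{-B/(2B+1)})$. The rate $\tilde O(n^{-1/2})$ is attainable with $B=\lceil\ln n/\ln\ln n\rceil$ and is not attainable with $B\le\frac15\sqrt{\ln n}$.*

*Proof.* The first claim combines Theorems 1 and 2. For the others, recall that $\epsilon=\sqrt{kB/n}$. If $B=\lceil\ln n/\ln\ln n\rceil$, then $k\le\sqrt{\ln n}$, and Theorem 1 applies. If $B\le\frac15\sqrt{\ln n}$ and $n$ is large, then $\ln k\ge\frac54\sqrt{\ln n}$. Theorem 2 then applies and gives a gap of at least $n^{-1/2}e^{0.3\sqrt{\ln n}}$. ∎

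We outline the construction before giving the details. The minimizer distributes a unit of mass over subsets of the data domain, and $x=0$ puts all of it on the empty set. The maximizer profits by naming a set $W$ that carries mass. The minimizer's optimal action removes the mass altogether.

A batch contained in $W$ charges the maximizer for naming $W$, so it does not detect mass on $W$. A batch outside $W$ does detect it, but the only correction it offers moves that mass to a larger union of batches. Thus no sequence of queries changes the total mass. Each added batch shrinks the vector that represents the mass by a factor $\sigma$, which leaves an error of order $\sigma^B=\epsilon$.

### 5.1 The Hard Instance

Set
$$q=e^{-k},\quad c_0=\tfrac14 2^{-B},\quad c_1=120B^4,\quad D=40B^3\sigma,\quad \eta=6B\sigma,\quad L=10c_12^B .$$
The hypothesis of Theorem 2 says that $k\ge10^4B^42^B$. This implies
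$$
B\eta+D+2c_1\sigma+4\sigma^2+2\sigma\ln k\le c_0,\qquad 24c_14^Bkq\le\sigma .\tag{3}
$$
It also implies $3\ln k\le k$, $q<\sigma$, $\sqrt q\le\frac1{12}$ and $(1-q)^B\ge\frac12$.

Samples are uniform on $\Omega=\{1,\dots,2n^2\}$. For subsets of $\Omega$, put $\ell(W)=|W|/m$ and $\rho(W,W')=\ell(W\triangle W')$.

Choose unit vectors $\psi_0,\psi_1\in\mathbb R^2$ with inner product $e^{-k/m}$. In $\mathcal H_1=(\mathbb R^2)^{\otimes\Omega}$ define
$$
u_W=\bigotimes_{s\in\Omega}\psi_{\mathbf 1[s\in W]},\qquad v_W=\sigma^{\ell(W)}u_W,\qquad K=\mathrm{conv}\big(\{0\}\cup\{v_W:W\subseteq\Omega\}\big).
$$
Thus $\langle u_W,u_{W'}\rangle=e^{-k\rho(W,W')}$.

Let $e_0$ and $(e_s)_{s\in\Omega}$ be the standard basis of $\mathbb R^{\{0\}\cup\Omega}$, and let $\mathcal H_2=\mathcal H_1\otimes\mathbb R^{\{0\}\cup\Omega}$. Define
$$
a_U=\ell(U)e_0+\sqrt{\sigma/m}\sum_{s\in U}e_s,\qquad y_{W,U}=u_W\otimes a_U\in\mathcal H_2 .
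$$
These vectors are additive over disjoint sets $U$, and $\langle a_U,a_{U'}\rangle=\ell(U)\ell(U')+\sigma\ell(U\cap U')$.

The maximizer's payoff for the pair $(W,U)$ has a deterministic part and a sample-dependent part:
$$
\begin{aligned}
\Psi_v(W,U)&=\ell(U)\Big[\sigma^{-2\ell(W)}\langle v,\,v_W-v_{W\cup U}\rangle-c_0+\eta\,\ell(U)\Big],\\
g_s(W,U)&=D\,\mathbf 1[s\in U]-c_1\ell(U)\,\mathbf 1[s\in W].
\end{aligned}
$$
Let $\mathcal C_s$ be the set of $(v,w)\in K\times\mathcal H_2$ such that $\|w\|\le9c_12^B/\epsilon$ and
$$
\Psi_v(W,U)\ \le\ \langle w,y_{W,U}\rangle-g_s(W,U)\ \le\ 2c_1\ell(U)\tag{4}
$$
for all $W,U\subseteq\Omega$ with $1\le\ell(U)\le B$. This set is compact and convex. It contains $(0,0)$ by (3). The loss on $\mathcal H_1\times\mathcal H_2$ is
$$
f_s(x,y)=\frac1L\min_{(v,w)\in\mathcal C_s}\Big\{\epsilon\langle w,y\rangle+\|x+v_\emptyset-v\|\Big\}.\tag{5}
$$
It is convex in $x$, being a partial minimum of a jointly convex function. It is concave in $y$, being a minimum of affine functions. It is $1$-Lipschitz by the choice of $L$.

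### 5.2 The Subspace Seen by the Batches

With probability at least $3/4$, the $n$ samples are distinct. We fix such a sample in Sections 5.2 and 5.3.

Call a set *aligned* if it is a union of batches, possibly empty. The letter $T$ always denotes an aligned set. Call a pair $(W,U)$ *aligned* if $W$ and $U$ are disjoint aligned sets and $U\neq\emptyset$. Define
$$
\mathcal U=\mathrm{span}\{u_T\},\qquad \hat K=\mathrm{conv}\{v_T\},
$$
$$
V_X=\mathrm{span}\{v_T-v_\emptyset\},\qquad V_Y=\mathrm{span}\{y_{W,U}:(W,U)\text{ aligned}\}.
$$
Let $P_X$ and $P_Y$ be the orthogonal projections onto $V_X$ and $V_Y$. The Gram matrix of the vectors $u_T$ is the $B$-th tensor power of $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)$.

**Lemma 4.** *For every $W\subseteq\Omega$, the projection of $u_W$ onto $\mathcal U$ is $\sum_T\theta_Tu_T$, where $\theta_T\ge0$ and $\sum_T\theta_Te^{k\rho(W,T)/2}\le1$. Consequently, with $\mu=1-\sum_T\theta_T\ge0$,*
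$$
\sum_T\theta_T\,\rho(W,T)\le2\sigma\mu,\qquad \sum_T\theta_T\big(k^{\rho(W,T)}-1\big)\le2\sigma\mu\ln k.\tag{6}
$$

*Proof.* Let $p_j=\ell(W\cap S_j)$ and $p_0=\ell(W\setminus\bigcup_jS_j)$. Define
$$
\theta_T=e^{-kp_0}\prod_{S_j\subseteq T}\frac{\sinh kp_j}{\sinh k}\prod_{S_j\not\subseteq T}\frac{\sinh k(1-p_j)}{\sinh k}.
$$
For $i\in\{0,1\}$ and $p\in[0,1]$,
$$
e^{-k|p-i|}=\frac{\sinh k(1-p)}{\sinh k}\,e^{-ki}+\frac{\sinh kp}{\sinh k}\,e^{-k(1-i)},
$$
because both sides solve $h''=k^2h$ with the same boundary values. Multiplying over the batches shows that $u_W$ and $\sum_T\theta_Tu_T$ have the same inner product with every aligned $u_{T'}$. This identifies the projection.

Next, $\sum_T\theta_Te^{k\rho(W,T)/2}=e^{-kp_0/2}\prod_{j=1}^B\varphi(p_j)$, where
$$\varphi(p)=\frac{e^{kp/2}\sinh k(1-p)+e^{k(1-p)/2}\sinh kp}{\sinh k}.$$
Put $t=e^{-kp/2}+e^{-k(1-p)/2}$. Expanding gives $(1-q^2)\varphi(p)=t-\sqrt q\,t^3+3qt$, which increases in $t$ on $[0,2]$. Since $t$ is largest at $p=0$, we have $\varphi(p)\le\varphi(0)=1$.

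Finally, $\sum_T\theta_T(e^{k\rho/2}-1)\le\mu$. By convexity, $\rho\le2\sigma(e^{k\rho/2}-1)$ and $k^\rho-1\le2\sigma\ln k\,(e^{k\rho/2}-1)$. These give (6). ∎

We also need a normal vector to $V_X$ inside $\mathcal U$. Define
$$
\omega_T=\Big(\frac{1-q/\sigma}{1-q^2}\Big)^{B-\ell(T)}\Big(\frac{1-\sigma q}{1-q^2}\Big)^{\ell(T)}\in(0,1],\qquad h=\sum_T\omega_T\,\sigma^{-2\ell(T)}v_T .
$$
The Gram matrix of the $v_T$ is the $B$-th tensor power of $\left(\begin{smallmatrix}1&\sigma q\\\sigma q&\sigma^2\end{smallmatrix}\right)$. Checking one factor gives $\langle h,v_T\rangle=1$ for every $T$. Hence
$$v_\emptyset+V_X=\{v\in\mathcal U:\langle h,v\rangle=1\}.\tag{7}$$

**Lemma 5.** *If $v\in K$, then $\hat v=v_\emptyset+P_X(v-v_\emptyset)$ belongs to $\hat K$.*

*Proof.* The map $v\mapsto\hat v$ is the projection onto the affine space (7). It is affine, fixes each $v_T$, and factors through the projection onto $\mathcal U$.

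It sends $0$ to $h/\|h\|^2$. This is a positive combination of the $v_T$ that lies in (7), so it belongs to $\hat K$.

The projection of $v_W$ onto $\mathcal U$ is $\sum_T\theta_T\sigma^{\ell(W)-\ell(T)}v_T$. By Lemma 4, these coefficients are nonnegative and sum to at most $\sum_T\theta_Tk^{\rho(W,T)}\le1$. This projection is therefore a convex combination of $0$ and the $v_T$, which proves the claim. ∎

The next lemma shows that every point of $V_X$ is a poor action.

**Lemma 6.** *Let $\epsilon_0=\epsilon/(4800B^44^B)$. We have $F(-v_\emptyset,y)\le0$ for every $y$. For every $x\in V_X$, there is a $y$ with $\|y\|\le1$ and $F(x,y)\ge\epsilon_0$.*

*Proof.* The first claim follows from $(0,0)\in\mathcal C_s$.

For the second, let $\bar v=x+v_\emptyset$. Since $\langle h,\bar v\rangle=1$ and $\omega_T\in(0,1]$, some aligned $W$ satisfies $\sigma^{-2\ell(W)}\langle\bar v,v_W\rangle\ge2^{-B}$. Choose a set $U$ of size $m$ disjoint from the sample, and put
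$$\Gamma=\sigma^{-2\ell(W)}(v_W-v_{W\cup U}).$$
Then $\|\Gamma\|\le2/\epsilon$. Also $\langle\bar v,v_{W\cup U}\rangle=\sigma q\langle\bar v,v_W\rangle$, so $\langle\bar v,\Gamma\rangle\ge(1-\sigma q)2^{-B}$.

Take $y=\frac12y_{W,U}$. By (4),
$$
\begin{aligned}
Lf_s(x,y)&\ge\min_v\Big\{\tfrac\epsilon2\big(\langle v,\Gamma\rangle-c_0-c_1\mathbf 1[s\in W]\big)+\|\bar v-v\|\Big\}\\
&=\tfrac\epsilon2\big(\langle\bar v,\Gamma\rangle-c_0-c_1\mathbf 1[s\in W]\big).
\end{aligned}
$$
A fresh sample lies in $W$ with probability at most $\frac1{2n}$, and $\frac{c_1}{2n}\le\frac1{100}2^{-B}$ because $n\ge k$. Hence $F(x,y)\ge\epsilon2^{-B}/(4L)=\epsilon_0$. ∎

### 5.3 Invariance of the Subspace

For batch $b$, let
$$\bar g_b(W,U)=\frac1m\sum_{s\in S_b}g_s(W,U)=D\,\ell(U\cap S_b)-c_1\ell(U)\,\ell(W\cap S_b).$$
On aligned pairs, $g_s=\bar g_b$ for every $s\in S_b$. Let $\hat{\mathcal C}_b$ be the set of $(v,w)\in\hat K\times V_Y$ that satisfy (4), with $\bar g_b$ in place of $g_s$, on aligned pairs only.

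The central step is that all the remaining constraints can be met by adding corrections that cancel over the batch.

**Lemma 7.** *There are vectors $(\xi_s)_{s\in S_b}$ with $\sum_{s\in S_b}\xi_s=0$ such that $(v,w+\xi_s)\in\mathcal C_s$ for all $(v,w)\in\hat{\mathcal C}_b$ and $s\in S_b$.*

*Proof.* Fix $(v,w)\in\hat{\mathcal C}_b$.

**Step 1: preliminary bounds.** Define
$$
M(W)=\sigma^{-2\ell(W)}\langle v,v_W\rangle,\qquad N(W,U)=\min\big\{\sigma^2,\ \sigma^{2\ell(U\setminus W)}M(W\cup U)\big\}.
$$
The function $M$ is a convex combination of the functions $\sigma^{\ell(T)-\ell(W)}e^{-k\rho(T,W)}$. Hence $0<M\le1$, and $\ln M$ is $(k+\ln k)$-Lipschitz with respect to $\rho$. It follows that $\ln N$ is $2k$-Lipschitz in each argument. Since $N\le\sigma^2$, the function $N$ is $2\sigma$-Lipschitz in each argument. Put
$$
\tilde\Psi(W,U)=\ell(U)\big[M(W)-N(W,U)-c_0+\eta\,\ell(U)\big].
$$
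Then $\tilde\Psi\ge\Psi_v$, with equality on aligned pairs.

Write $w=\sum\kappa_{T,j}\,y_{T,S_j}$, where the sum runs over the at most $4^B$ aligned pairs $(T,S_j)$. The Gram matrix of these vectors has least eigenvalue at least $(1-q)^B\sigma\ge\sigma/2$. The constraints give $|\langle w,y_{T,S_j}\rangle|\le3c_1$. Therefore
$$
\|\kappa\|_1\le6c_14^Bk,\qquad \|w\|\le5c_12^B\sqrt k\le5c_12^B/\epsilon .\tag{8}
$$

**Step 2: aligned $W$, arbitrary $U$.** We show that, for aligned $W$ and any $U$ with $\ell(U)\le B$,
$$
\tilde\Psi(W,U)\le\langle w,y_{W,U}\rangle-\bar g_b(W,U)\le2c_1\ell(U).\tag{9}
$$
Let $I=\{j:S_j\cap W=\emptyset\}$ and $\chi=\mathbf 1[b\in I]$. For $j\in I$, put $p_j=\ell(U\cap S_j)$ and $w_j=\langle w,y_{W,S_j}\rangle$. Also put
$$
U'=U\setminus\bigcup_{j\in I}S_j,\qquad \tau=\ell(U'),\qquad A=\frac{\sum_{j\in I}w_j}{|I|+\sigma}.
$$

Let $\bar\kappa=\sum_{j\in I}\kappa_{W,j}$ and $\zeta=2q\|\kappa\|_1$. Since $\langle u_T,u_W\rangle\le q$ for $T\ne W$,
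$$
|w_j-\bar\kappa-\sigma\kappa_{W,j}|\le\zeta,\qquad |\langle w,y_{W,U'}\rangle-\tau\bar\kappa|\le\tau\zeta .
$$
Summing the first inequality over $I$ gives $|A-\bar\kappa|\le\zeta$. Moreover $\langle w,y_{W,U\cap S_j}\rangle=p_jw_j$, and $2\zeta\le\sigma$ by (3) and (8). Hence
$$
\Big|\langle w,y_{W,U}\rangle-\sum_{j\in I}p_jw_j-\tau A\Big|\le\sigma\tau .\tag{10}
$$

*Lower bound in (9).* Let $\alpha=M(W)-c_0-(1-\chi)c_1$, and write
$$
\Phi(U)=\tilde\Psi(W,U)+\bar g_b(W,U)=\alpha\ell(U)+\eta\ell(U)^2-\ell(U)N(W,U)+D\,\ell(U\cap S_b).
$$
Let $U^*$ be the random union that includes each $S_j$, $j\in I$, independently with probability $p_j$. Either $(W,U^*)$ is aligned or $U^*$ is empty, so
$$\sum_{j\in I}p_jw_j=\mathbb E\langle w,y_{W,U^*}\rangle\ge\mathbb E\Phi(U^*).$$
With $\nu=\sum_{j\in I}p_j(1-p_j)$, we have
$$
\mathbb E\ell(U^*)=\ell(U)-\tau,\qquad \mathbb E\ell(U^*)^2\ge\ell(U)^2-2B\tau+\nu,\qquad \mathbb E\rho(U,U^*)=\tau+2\nu,
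$$
and $\ell(U\cap S_b)-\mathbb E\ell(U^*\cap S_b)\le(1-\chi)\tau$. On sets with $\ell(U)\le B$, the map $U\mapsto\ell(U)N(W,U)$ is Lipschitz with constant $\sigma^2+2B\sigma\le\eta/2$. The terms in $\nu$ therefore cancel, and
$$
\Phi(U)-\mathbb E\Phi(U^*)\le\tau\big[\alpha+(2B+\tfrac12)\eta+(1-\chi)D\big].
$$
In view of (10), it suffices to prove
$$A-\alpha\ge16B^2\sigma+(1-\chi)D.\tag{11}$$
Since $w_j\ge\Phi(S_j)\ge\alpha+D\,\mathbf 1[j=b]$,
$$A-\alpha\ge\frac{\chi D-\sigma\alpha}{|I|+\sigma}.$$
If $\chi=1$, then $\alpha\le1$, and the right side is at least $(D-\sigma)/(2B)\ge19B^2\sigma$. If $\chi=0$, then $\alpha\le1-c_1$, and it is at least $\sigma(c_1-1)/(2B)\ge59B^3\sigma$. In both cases (11) holds.

*Upper bound in (9).* Let $\alpha'=(1+\chi)c_1$. The constraints give $w_j\le\alpha'+D\,\mathbf 1[j=b]$, so
$$A-\alpha'\le\frac{D-\sigma c_1}{|I|+\sigma}\le-\sigma .$$
By (10), $\langle w,y_{W,U}\rangle\le\alpha'\ell(U)+D\,\ell(U\cap S_b)$, which equals $2c_1\ell(U)+\bar g_b(W,U)$.

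**Step 3: the corrections.** Let $\bar u=(1+q)^{-B}\sum_Tu_T$. Then $\|\bar u\|^2\le2^B$ and $\langle\bar u,u_T\rangle=1$ for all $T$. In the notation of Lemma 4, $\langle\bar u,u_W\rangle=1-\mu$.

Let $\Pi_s$ be the linear map that acts on tensor factor $s$ by $\psi_0\mapsto0$ and $\psi_1\mapsto\psi_1$. Then $\Pi_su_W=\mathbf 1[s\in W]u_W$ and $\|\Pi_s\|=(1-e^{-2k/m})^{-1/2}\le1/\epsilon$. Define
$$
r_s=D\sqrt{m/\sigma}\;\bar u\otimes e_s-c_1(\Pi_s^\top\bar u)\otimes e_0,\qquad \xi_s=r_s-\frac1m\sum_{s'\in S_b}r_{s'} .
$$
The vectors $\xi_s$ sum to zero and do not depend on $(v,w)$. For all $W$ and $U$,
$$\langle\xi_s,y_{W,U}\rangle=(1-\mu)\big(g_s(W,U)-\bar g_b(W,U)\big).$$
Since $D\sqrt{m/\sigma}=40B^3/\epsilon$, we have $\|\xi_s\|\le4c_12^B/\epsilon$. Together with (8), this gives the norm constraint in $\mathcal C_s$.

**Step 4: arbitrary $W$ and $U$.** Let $\ell=\ell(U)\in[1,B]$, and take $\theta$ and $\mu$ from Lemma 4. Since $w\in V_Y$, we have $\langle w,y_{W,U}\rangle=\sum_T\theta_T\langle w,y_{T,U}\rangle$. Also $|\bar g_b(T,U)-\bar g_b(W,U)|\le c_1\ell\,\rho(W,T)$. By (6),
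$$
\langle w+\xi_s,y_{W,U}\rangle-g_s(W,U)=\sum_T\theta_T\big[\langle w,y_{T,U}\rangle-\bar g_b(T,U)\big]-\mu\,g_s(W,U)+\mathrm{err},\tag{12}
$$
where $|\mathrm{err}|\le2c_1\sigma\ell\mu$.

Recall that $-c_1\ell\le g_s\le D$. By (9), the right side of (12) is at most
$$2c_1\ell(1-\mu)+c_1\ell\mu+2c_1\sigma\ell\mu\le2c_1\ell .$$

For the other direction, we use $v\in\mathcal U$, Step 1 and (6) to get
$$
M(W)=\sum_T\theta_T\sigma^{\ell(T)-\ell(W)}M(T)\le\sum_T\theta_TM(T)+2\sigma\mu\ln k,
$$
$$
\sum_T\theta_TN(T,U)\le N(W,U)+4\sigma^2\mu .
$$
By (9), the right side of (12) is therefore at least
$$
\tilde\Psi(W,U)+\mu\ell\big[c_0-B\eta-2\sigma\ln k-4\sigma^2-2c_1\sigma-D\big].
$$
By (3), this is at least $\Psi_v(W,U)$. Thus (4) holds. ∎

**Lemma 8.** *Every convex combination $G$ of $F_1,\dots,F_B$ satisfies, for all $x$ and $y$,*
$$
G(P_Xx,y)\le G(P_Xx,P_Yy)\le G(x,P_Yy).\tag{13}
$$

*Proof.* It suffices to treat $G=F_b$. Let $H_b$ be defined by (5) with $\hat{\mathcal C}_b$ in place of $\mathcal C_s$. Then $H_b(x,y)=H_b(x,P_Yy)$.

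Suppose $s\in S_b$ and $(v,w)\in\mathcal C_s$. For aligned pairs, $v_W-v_{W\cup U}\in V_X$ and $y_{W,U}\in V_Y$. Together with Lemma 5, this shows that $(\hat v,P_Yw)\in\hat{\mathcal C}_b$. Projection does not increase norms, so
$$H_b(P_Xx,y)\le F_b(x,P_Yy).$$
Conversely, apply Lemma 7 to a minimizer for $H_b(x,y)$ and average over $s\in S_b$. The corrections cancel, so $F_b\le H_b$ everywhere.

Combining the two bounds gives $F_b(P_Xx,y)\le F_b(x,P_Yy)$ for all $x,y$. Substituting $P_Xx$ for $x$, or $P_Yy$ for $y$, yields the two inequalities in (13). ∎

**Lemma 9.** *Let $X,Y$ be unit balls. Suppose a convex-concave $G$ satisfies (13) for some orthogonal projections $P=(P_X,P_Y)$ with range $V$. At any query point in $V$, the exact answers for $G$ and $G\circ P$ coincide, and the returned vectors lie in $V$.*

*Proof.* The values agree on $V$. At a point of $V$, (13) shows that every $x$-subgradient of $G\circ P$ is one of $G$. Conversely, the projection of an $x$-subgradient of $G$ is one of $G\circ P$. The least-norm subgradients therefore coincide and lie in the range of $P_X$. The same argument applies to $y$.

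For $z\in V$, let $p=\mathrm{prox}_{G\circ P,\lambda}(z)$. The problem defining $p$ is invariant under reflection in $V$, so $p\in V$ by uniqueness. By (13), $\beta_G(p,z')\le\beta_{G\circ P}(p,z')$ for all $z'$. Hence $p$ also satisfies (1) for $G$. ∎

### 5.4 Proof of Theorem 2

Let $d_0=\dim\mathcal H_2$ and $d>d_0$. Given linear isometric embeddings $E_X:\mathcal H_1\to\mathbb R^d$ and $E_Y:\mathcal H_2\to\mathbb R^d$, use the losses $f_s(E_X^\top x,E_Y^\top y)$ on the unit balls of $\mathbb R^d$.

When the samples are distinct, let $\tilde P$ be the orthogonal projection onto
$$\tilde V=\{(x,y):E_X^\top x\in V_X,\ E_Y^\top y\in V_Y\}.$$
By Lemma 8, the embedded batch objectives satisfy (13) for $\tilde P$. By Lemma 6, every point of $\tilde V\cap Z$ has gap at least $\epsilon_0$.

*Case 1.* Take any embeddings. By Lemma 9 and induction, all queries and the output lie in $\tilde V$ whenever the samples are distinct. The expected gap is thus at least $\frac34\epsilon_0$.

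*Case 2.* We may decrease $\delta$, so assume $\delta\le\epsilon_0/4$. If the samples are distinct and $\|z-\tilde Pz\|\le\delta$, the oracle gives the exact answer for $G\circ\tilde P$ at $z$. Otherwise it gives the exact answer for $G$. By Lemmas 1 and 9, the first kind of answer is $\delta$-accurate, with $z'=\tilde Pz$.

Draw $E_X$ and $E_Y$ independently and uniformly. Condition on a sample of distinct points, on the method's randomness, and on the restrictions of $E_X$ to $V_X$ and of $E_Y$ to $V_Y$. These determine every function $G\circ\tilde P$. They therefore determine the queries and the output of the run in which all answers come from $G\circ\tilde P$.

The remaining parts of $E_X$ and $E_Y$ are uniform embeddings into the orthogonal complements of $E_XV_X$ and $E_YV_Y$. Each of the at most $Q+1$ points $z$ of this run thus satisfies
$$\mathbb E\|z-\tilde Pz\|^2\le\frac{2d_0}{d-d_0}.$$
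Take $d\ge d_0+8(Q+1)d_0/\delta^2$. By Markov's inequality and a union bound, with probability at least $3/4$ all these points are within $\delta$ of $\tilde V$. On that event the actual run coincides with this run, and its output has gap at least $\epsilon_0-\sqrt2\delta\ge\epsilon_0/2$.

Averaged over the embeddings, the expected gap is at least $\frac34\cdot\frac34\cdot\frac{\epsilon_0}2\ge\frac{\epsilon_0}4$. Some fixed pair of embeddings attains this bound. Since $\epsilon_0/4\ge\epsilon/(20000B^44^B)$, the theorem follows. ∎

## 6 Conclusion

With $B$ equal batches accessed through their averages, the dimension-free sample complexity of Lipschitz convex-concave games is $\Theta(\varepsilon^{-2-1/B})$ for every fixed $B$. One proximal step per batch is optimal. In contrast with convex minimization, no constant number of batches recovers the rate of stochastic gradient methods.

The lower bound has limits. It uses nonsmooth losses in exponentially large dimension. It does not cover unequal batches, subgradients selected sample by sample as in [2], or methods that leave the linear span and also receive infinitely precise answers. Its constant is exponential in $B$, which leaves the number of batches needed for a nearly optimal rate between $\sqrt{\log n}$ and $\log n/\log\log n$.
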